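\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Txt}{\mathbf{Txt}}
\newcommand*{\G}{\mathbf{G}}
\newcommand*{\Sd}{\mathbf{Sd}}
\newcommand*{\Psd}{\mathbf{Psd}}
\newcommand*{\Bc}{\mathbf{Bc}}
\newcommand*{\SemWb}{\mathbf{SemWb}}
\newcommand*{\SemConv}{\mathbf{SemConv}}
\newcommand*{\content}{\mathrm{content}}

\title{A Short Proof of the Normal Form for\\
Semantically Witness-Based Learners in Inductive Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

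\maketitle

\begin{abstract}
In \emph{inductive inference}, a computable learner has to identify a formal
language from a list of its elements. A normal form stated by Dosko\v{c} and
K\"otzing says that, under behaviourally correct convergence, every
\emph{semantically conservative} learner can be replaced by one which is
\emph{set-driven} and \emph{semantically witness-based on all texts}.

We give a short proof of this theorem which uses no earlier result from learning
theory. Its core is a single enumeration of intervals of finite sets, any two of
which are disjoint or nested. The construction applies to every set-driven
learner, conservative or not, and it avoids a gap in the original argument.
\end{abstract}

\section{Introduction}

The model of \emph{language learning in the limit} goes back to \citet{Gold67}. A
learner reads a \emph{text}, an infinite list of the elements of a computably
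enumerable set $L$, and conjectures a program after each entry. It learns $L$
\emph{behaviourally correctly} ($\Bc$) if, on each text of $L$, all but finitely
many of these programs enumerate $L$ \citep{CL82,OW82}. A \emph{Gold-style} learner
($\G$) sees the whole sequence read so far, whereas a \emph{set-driven} learner
($\Sd$) sees only the set of its entries \citep{WC80}.

Two restrictions studied by \citet{KSS17} govern when the conjectured set may
change. A \emph{semantically conservative} learner ($\SemConv$) keeps this set for
as long as it contains the data. A \emph{semantically witness-based} learner
($\SemWb$), having abandoned a set, must from then on include in its conjectures
some observed datum which that set misses. Either restriction can be demanded only
on texts of the languages to be learned or \emph{globally}, on all texts; the
latter is written $\tau(\cdot)$. The main theorem of \citet{DK20b} identifies the
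most and the least demanding of the resulting criteria:
\[
  [\tau(\SemWb)\Txt\Sd\Bc] = [\Txt\G\SemConv\Bc].
\]
It belongs to a line of work which also shows that cautious $\Bc$-learners can be
made set-driven \citep{DK20a} and which led to complete maps of restrictions for
$\Bc$-learning \citep{DK22}.

The only earlier argument for this equality that we know of is that of
\citet[Section~4]{DK20b}. It transforms the learner three times. First, a learner
which recursively searches backwards through its own conjectures and forwards
through those of the given learner is to achieve global conservativeness. Second, a
case analysis on the positions of elements yields set-drivenness. Third,
conservativeness is exchanged for witness-basedness. Along the way, results of
\citet{KSS17} on consistency and on strong locking are imported. The first
transformation does not work as written, see Remark~\ref{rem:gap}.

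Our proof makes the learner set-driven \emph{first}. This takes only a few lines,
because we do not try to preserve conservativeness. One construction then supplies
all remaining properties. It enumerates intervals of finite sets which are pairwise
disjoint or nested, and global witness-basedness follows from this nesting alone.

Several ingredients are borrowed. Locking sets stem from \citet{BB75}. Presenting
data in increasing order and adding only elements above the largest datum are
devices used by \citet{KS95}, \citet{KS16} and \citet{DK20b}.
Lemma~\ref{lem:cum} is a case of an observation of \citet[Lem.~11]{KSS17}, and
Lemma~\ref{lem:sd} is close to their normal forms for consistent and set-driven
learning; we prove both. Our confirmation test is a variant of the forward search
of \citet{DK20b}, and waiting for one confirmation before the next action is the
familiar use of expansionary stages in priority arguments \citep{Soare87}. What we
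add is the finite closure and the blocking rule which make the intervals nest.

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:main} contains the
proof and Section~\ref{sec:concl} concludes.

\section{Language Learning in the Limit}\label{sec:prelim}

\subsection{Preliminaries}

Let $W_e$ be the $e$-th computably enumerable subset of $\N$; these sets are the
\emph{languages}. A \emph{learner} is a partial computable function $h$, and we
read $W_{h(x)}$ as $\emptyset$ if $h(x)$ is undefined. We fix finite sets
$W^s_{h(x)} \subseteq \{0,\dots,s\}$ which are computable from $s$ and $x$, grow
with $s$ and have union $W_{h(x)}$.

The letters $D$, $E$, $K$ and $R$ always denote finite subsets of $\N$. For
$X \subseteq \N$ we put
\[
  [R,X] \coloneqq \{ D \mid R \subseteq D \subseteq X \}, \qquad
  X_{>R} \coloneqq \{ x \in X \mid \forall r \in R \colon x > r \}.
\]
We call $[R,X]$ an \emph{interval}, and we call $R$ an \emph{initial segment} of
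$X$ if $X = R \cup X_{>R}$. In that case $R$ is also an initial segment of each
member of $[R,X]$. Any two initial segments of one set are comparable under
inclusion. The sequence listing $D$ in increasing order is $\sigma_D$.

A \emph{text} is a function $T \colon \N \to \N \cup \{\#\}$, and $T[n]$ is the
sequence of its first $n$ values. The \emph{content} of a text or sequence is the
set of numbers occurring in it, and $T$ is a text \emph{of} $\content(T)$. On $T$,
a learner $h$ produces conjectures $p(0), p(1), \dots$, where $p(n) = h(T[n])$ for
a $\G$-learner and $p(n) = h(\content(T[n]))$ for an $\Sd$-learner. Between the two
lie the \emph{partially set-driven} learners ($\Psd$), with
$p(n) = h(\content(T[n]),n)$. Writing $D_n = \content(T[n])$, we consider the
following restrictions, each of which also requires $p$ to be total:
\begin{align*}
  \Bc(p,T) &:\Leftrightarrow \exists n_0\, \forall n \geq n_0 \colon
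     W_{p(n)} = \content(T), \\
  \SemConv(p,T) &:\Leftrightarrow \forall n < m \colon
     D_m \subseteq W_{p(n)} \Rightarrow W_{p(n)} = W_{p(m)}, \\
  \SemWb(p,T) &:\Leftrightarrow \forall n \leq k \leq m \colon
     W_{p(n)} \neq W_{p(k)} \Rightarrow
     (D_m \cap W_{p(m)}) \setminus W_{p(n)} \neq \emptyset.
\end{align*}
Taking $k=m$ shows that $\SemWb$ implies $\SemConv$.

Criteria are named as in \citet{Kotzing09}. Let $\beta \in \{\G,\Psd,\Sd\}$ and let
$\delta$ be a restriction. A $\beta$-learner \emph{$\Txt\beta\Bc$-learns} $L$ if it
satisfies $\Bc$ on all texts of $L$. We write $\Txt\beta\delta\Bc$ if it also
satisfies $\delta$ on these texts, and $\tau(\delta)\Txt\beta\Bc$ if it satisfies
$\delta$ on all texts whatsoever. A criterion in square brackets stands for the
collection of those classes of languages whose members are all learned, in this
sense, by one learner.

\subsection{Normal Forms for Set-Driven Learners}

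A finite set $K \subseteq L$ is a \emph{$\Bc$-locking set} for an $\Sd$-learner $h$
on $L$ if $W_{h(D)} = L$ for all $D \in [K,L]$. Every member of $[K,L]$ is then a
$\Bc$-locking set, too. As each text of $L$ eventually shows all of $K$, a total
learner with such a set $\Txt\Sd\Bc$-learns $L$.

The global restriction can likewise be secured without mentioning texts. We take
the name of the following property from nonmonotonic logic \citep{Makinson89}.

\begin{definition}
A total $\Sd$-learner $h$ is \emph{cumulative} if, for all $D$ and $E$,
\[
  D \subseteq W_{h(D)} \qquad\text{and}\qquad
  D \subseteq E \subseteq W_{h(D)} \Rightarrow W_{h(E)} = W_{h(D)}.
\]
\end{definition}

\begin{lemma}\label{lem:cum}
A cumulative learner satisfies $\SemWb$ on every text.
\end{lemma}

\begin{proof}
Let $n \leq k \leq m$ and suppose $(D_m \cap W_{h(D_m)}) \setminus W_{h(D_n)}$ is
empty. As $D_m \subseteq W_{h(D_m)}$, we get
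$D_n \subseteq D_k \subseteq D_m \subseteq W_{h(D_n)}$, and so
$W_{h(D_k)} = W_{h(D_n)}$.
\end{proof}

\section{The Normal Form for Semantically Witness-Based Learners}\label{sec:main}

This section proves the main theorem of \citet{DK20b}.

\begin{theorem}\label{thm:main}
$[\tau(\SemWb)\Txt\Sd\Bc] = [\Txt\G\SemConv\Bc]$.
\end{theorem}

Only the inclusion from right to left needs work. Lemma~\ref{lem:sd} turns the
given learner into a set-driven one with $\Bc$-locking sets, and
Theorem~\ref{thm:cum} makes any such learner cumulative. For the first step it is
enough to sort the data. This is the only place where we use that the given learner
is semantically conservative.

\begin{lemma}\label{lem:sd}
For every $\G$-learner $g$ there is an $\Sd$-learner $h$ which has a $\Bc$-locking
set on each language that $g$ $\Txt\G\SemConv\Bc$-learns.
\end{lemma}

\begin{proof}
Let the program $h(D)$ enumerate $D$ and, once $D \subseteq W_{g(\sigma_D)}$ is
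observed, also $W_{g(\sigma_D)}$. Suppose $g$ $\Txt\G\SemConv\Bc$-learns $L$.

\emph{1.~Case: $L$ is finite.} If $L \subseteq W_{g(\sigma_L)}$, then by $\SemConv$
the learner $g$ never abandons this set on the text $\sigma_L\#\#\cdots$, so
$W_{g(\sigma_L)} = L$. Otherwise $h(L)$ enumerates only $L$. Either way
$W_{h(L)} = L$, and $L$ is a $\Bc$-locking set.

\emph{2.~Case: $L$ is infinite.} As $g$ succeeds on the increasing text of $L$,
some initial segment $K$ of $L$ has $W_{g(\sigma_K)} = L$. For $D \in [K,L]$, the
sequence $\sigma_D$ extends $\sigma_K$ and can be continued to a text of $L$. Hence
$W_{g(\sigma_D)} = L$ by $\SemConv$, and so $W_{h(D)} = L$.
\end{proof}

The idea of the second step is as follows. If the conjecture of a cumulative
learner on $R$ includes a finite set $B \supseteq R$, then the learner conjectures
the same set throughout $[R,B]$. We therefore enumerate $B$ into the conjectures on
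all members of $[R,B]$ together, and we do so only after $h$ has done the same. To
keep such commitments compatible, we reserve each interval in advance and make sure
that a reserved interval contains every earlier one it meets.

\begin{theorem}\label{thm:cum}
For every $\Sd$-learner $h$ there is a cumulative learner $h'$ which
$\Txt\Sd\Bc$-learns each language on which $h$ has a $\Bc$-locking set.
\end{theorem}

\begin{proof}
Fix a computable list $R_0, R_1, \dots$ in which every finite set occurs infinitely
often. For each \emph{stage} $s \in \N$, let $B_s$ be the least set
$X \supseteq R_s$ such that
\begin{equation}\label{eq:closure}
  \forall D \in [R_s,X] \colon \bigl(W^s_{h(D)}\bigr)_{>R_s} \subseteq X,
\end{equation}
and put $I_s \coloneqq [R_s,B_s]$. One computes $B_s$ by starting from $R_s$ and
adding the elements which \eqref{eq:closure} demands. These are at most $s$, so the
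process stops. They exceed all elements of $R_s$, so $R_s$ is an initial segment of
every member of $I_s$.

A stage $t$ is \emph{confirmed by time $s$} if $B_t \subseteq W^s_{h(D)}$ for all
$D \in I_t$, and \emph{confirmed} if this holds for some $s$. By recursion, a stage
$s$ is \emph{active} (it reserves $I_s$) unless some active stage $t<s$
\emph{blocks} it, meaning that
\[
  R_s \in I_t \quad\text{and}\quad
  \bigl(R_t \neq R_s \text{ or $t$ is not confirmed by time $s$}\bigr).
\]
Let $A(D)$ be the set of active stages $s$ with $D \in I_s$. Being active is
decidable and being confirmed is computably enumerable. So the S-m-n Theorem gives
a total computable $h'$ with
\[
  W_{h'(D)} = D \cup \bigcup \{ B_s \mid s \in A(D) \text{ is confirmed} \}.
\]
By the definition of confirmation,
\begin{equation}\label{eq:bounds}
  D \subseteq W_{h'(D)} \subseteq D \cup W_{h(D)}.
\end{equation}

\begin{claim}\label{cl:nest}
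If $t<s$ both lie in $A(D)$, then $I_t \subseteq I_s$.
\end{claim}

The sets $R_t$ and $R_s$ are initial segments of $D$, hence comparable. If
$R_t \subsetneq R_s$, then $R_s \in I_t$ and $t$ would block $s$. So
$R_s \subseteq R_t \subseteq D \subseteq B_s$. Every $E \in [R_t,B_s]$ thus lies in
$I_s$ and satisfies
\[
  \bigl(W^t_{h(E)}\bigr)_{>R_t} \subseteq \bigl(W^s_{h(E)}\bigr)_{>R_s}
  \subseteq B_s.
\]
Minimality of $B_t$ gives $B_t \subseteq B_s$, and therefore $I_t \subseteq I_s$.

\begin{claim}\label{cl:cum}
The learner $h'$ is cumulative.
\end{claim}

The first requirement is part of \eqref{eq:bounds}. For the second, let
$D \subsetneq E \subseteq W_{h'(D)}$. By Claim~\ref{cl:nest}, the sets $B_s$ with
$s \in A(D)$ form a chain of supersets of $D$. So some confirmed $t \in A(D)$ has
$E \subseteq B_t$, whence $t \in A(E)$. By Claim~\ref{cl:nest} again, $A(D)$ and
$A(E)$ contain the same stages $s \geq t$, while their stages $s<t$ contribute only
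subsets of $B_t$. Hence $W_{h'(D)}$ and $W_{h'(E)}$ both equal
$\bigcup \{ B_s \mid s \geq t \text{ and } s \in A(D) \text{ is confirmed} \}$.

\begin{claim}\label{cl:learn}
If $h$ has a $\Bc$-locking set $K$ on $L$, then $W_{h'(D)} = L$ for some finite
$D \subseteq L$.
\end{claim}

If $L$ is finite, then $W_{h(L)} = L$ and $D = L$ works by \eqref{eq:bounds}. So
let $L$ be infinite, and enlarge $K$ to an initial segment of $L$. An active stage
$t$ which is never confirmed blocks all later stages $s$ with $R_s = R_t$. Hence
only finitely many such $t$ have $R_t \subseteq K$. Choose an initial segment
$D \supseteq K$ of $L$ too large to lie in $I_t$ for any of them.

\emph{Every $s \in A(D)$ is confirmed.} Both $R_s$ and $K$ are initial segments of
$D$. If $R_s \subseteq K$, then $s$ is confirmed by the choice of $D$. Otherwise
$K \subseteq R_s \subseteq L$, so $W_{h(E)} = L$ for all $E \in [R_s,L]$. Then
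$X = L$ satisfies \eqref{eq:closure}, and thus $B_s \subseteq L = W_{h(E)}$ for
each of the finitely many $E \in I_s$.

\emph{The set $A(D)$ is infinite.} It is not empty, since a stage $s$ with
$R_s = D$ either lies in $A(D)$ or is blocked by a member of $A(D)$. Let
$t \in A(D)$; we find a larger member. Choose $s>t$ such that $R_s = R_t$ and $t$
is confirmed by time $s$. No stage $u \leq t$ blocks $s$: if $u \leq t$ lies in
$A(R_t)$, then $R_t \in I_u \subseteq I_t$ by Claim~\ref{cl:nest}, so $R_u = R_t$
and $u$ is confirmed by time $s$ as well. Hence $s$ is active or is blocked by a
stage after $t$. In both cases $A(R_t)$ contains a stage $v>t$. By
Claim~\ref{cl:nest} we have $D \in I_t \subseteq I_v$, so $v \in A(D)$.

For $s \in A(D)$, condition \eqref{eq:closure} gives
$(W^s_{h(D)})_{>D} \subseteq B_s$. These stages are confirmed and unbounded, and
$W_{h(D)} = L$. Thus $W_{h'(D)} \supseteq D \cup L_{>D} = L$, and equality holds by
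\eqref{eq:bounds}. This proves Claim~\ref{cl:learn}.

\medskip
By Claim~\ref{cl:cum}, the set $D$ from Claim~\ref{cl:learn} is a $\Bc$-locking set
for $h'$ on $L$. So $h'$ learns $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $\G$-learner can simulate an $\Sd$-learner, and $\SemWb$ implies $\SemConv$. This
gives the inclusion from left to right. Conversely, apply Lemma~\ref{lem:sd} and
then Theorem~\ref{thm:cum} to a $\G$-learner $g$. The resulting learner
$\Txt\Sd\Bc$-learns every language that $g$ $\Txt\G\SemConv\Bc$-learns, and it
satisfies $\SemWb$ on every text by Lemma~\ref{lem:cum}.
\end{proof}

Since Theorem~\ref{thm:cum} places no restriction on $h$, the same argument covers
unrestricted set-driven learning. The following statement contains all three
intermediate theorems of \citet[Section~4]{DK20b}. We record it for its short
derivation and do not claim the equalities as new, compare \citet{DK20a,DK22}.

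\begin{corollary}
For $\beta \in \{\G,\Psd,\Sd\}$ and $\delta \in \{\SemWb,\SemConv\}$,
\[
  [\tau(\delta)\Txt\beta\Bc] = [\Txt\beta\delta\Bc] = [\Txt\Sd\Bc].
\]
\end{corollary}

\begin{proof}
The first two collections lie between the two sides of Theorem~\ref{thm:main}, and
the third contains its left side. By Theorem~\ref{thm:cum} and
Lemma~\ref{lem:cum}, it remains to see that a learner $h$ which
$\Txt\Sd\Bc$-learns $L$ has a $\Bc$-locking set on $L$. We repeat the argument of
\citet{BB75}. If there is none, each finite sequence with content in $L$ extends to
another such sequence on whose content $h$ is wrong. Alternate these extensions
with appending the next entry of a fixed text of $L$. The result is a text of $L$
on which $h$ is wrong infinitely often.
\end{proof}

Finally, a small example shows what goes wrong if conjectures are checked against
future ones without first taking the closure \eqref{eq:closure}. Nothing above
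depends on it.

\begin{remark}\label{rem:gap}
Algorithm~2 of \citet{DK20b} is meant to turn a consistent $\G$-learner $g$, one
whose conjectures contain the data, into a globally semantically conservative
learner $\hat h$. Let $g$ conjecture $\{0,1\}$ on sequences with content in
$\{0\}$, and the content itself on all other sequences. On the empty sequence
$\varepsilon$, let its program enumerate $0$ only after a long delay and $1$ later
still.

On the sequence $(0)$, the forward search of the algorithm succeeds during this
delay, so $W_{\hat h((0))} = \{0,1\}$. On $\varepsilon$, the search accepts
$\{0\}$, because $g(\varepsilon)$ and $g((0))$ describe the same set. It never
accepts $\{0,1\}$, because $0 \notin W_{g((1))}$. Thus
$W_{\hat h(\varepsilon)} = \{0\}$, and $\hat h$ violates $\SemConv$ on the text
$0\#\#\cdots$. The search verifies that $1$ enters $W_{g(\varepsilon)}$, whereas
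the last step of the correctness proof needs it to enter $W_{\hat h(\varepsilon)}$.
In our construction, the closure makes $0$ and $1$ enter the conjecture on
$\emptyset$ together or not at all.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

We have derived the normal form for semantically witness-based learners from two
facts. A semantically conservative learner run on sorted data has $\Bc$-locking
sets, and any set-driven learner can be made cumulative by means of nested
intervals. Both transformations are effective in a program for the given learner.
The second one may shrink conjectures, and we have not examined which further
restrictions, monotonicity for instance, a construction of this kind can preserve.

\end{document}
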